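# Behavioral Cloning Is Minimax Optimal for Robust Imitation Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust imitation learning (IL) seeks a policy whose worst-case value over a set of transition models is close to that of an expert, using only $N$ state-action pairs collected on the nominal model. For total variation (TV) uncertainty, Panaganti, Xu, Kalathil and Ghavamzadeh bounded the sub-optimality by $2H^2$ times a distributionally robust cloning loss, where $H$ is the effective horizon. We sharpen this bound and determine the minimax expected sub-optimality, up to universal constants, for TV, Kullback–Leibler (KL) and chi-square uncertainty of every radius. The expert may be stochastic and suboptimal. The rates depend on neither the number of actions nor the smallest action probability, and no coverage is assumed. Ordinary behavioral cloning attains all of them without knowing the uncertainty set. For example, with $S$ states and chi-square radius $\rho\le 1/H$, the rate is $\min\{H,\,H^2(S/N+\sqrt{\rho S/N})\}$. The proof combines a convex transform of the robust Bellman equation with a leave-one-out stability property of robust values.**

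***Index Terms*— Imitation Learning, Robust Reinforcement Learning, Minimax Rates**

## I. Introduction

An apprentice who learns a craft in one workshop is expected to practice it in another. An imitating agent faces the same demand when its demonstrations come from a simulator. Situations that were rare in training may be common after deployment, and errors that used to cancel may add up.

Panaganti et al. [1] formalized this problem and proposed distributionally robust behavioral cloning (DR-BC). Their main theorem bounds the robust sub-optimality by the population DR-BC loss, for TV balls of small radius. It does not determine what a finite dataset can achieve, and they left KL and chi-square uncertainty open.

**Imitation Learning:** Without model mismatch, behavioral cloning (BC) with error $\varepsilon$ loses $O(\varepsilon H^2)$ [2]. In episodic problems the minimax rate is $SH^2/N$, up to a logarithm for stochastic experts [3]. Deterministic experts in discounted problems are treated in [4], and log-loss BC over general classes in [5]. Robust cloning objectives were developed further in [6]–[8]. The guarantees of [9] allow arbitrary dynamics shift, but that learner sees test trajectories and may abstain. To our knowledge, no matching upper and lower bounds were known for the problem of [1].

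**Robust RL:** Robust Markov decision processes were developed in [10], [11]. Their sample complexity has been studied with a generative model [12] and with offline data covering the perturbed occupancies [13]. Both settings provide rewards. The results closest in form to ours concern supervised learning. Rates for distributionally robust optimization appear in [14]. Ordinary risk minimization is already robust for the 0–1 loss [15], with rates determined in [16]. Those results allow one perturbation of the data distribution, whereas here perturbations and policy errors both compound over time.

**Main Contributions:** **(i)** We find the minimax rate of robust IL for TV, KL and chi-square sets, and prove that BC attains it for arbitrary stochastic experts (Theorems 1 and 3). **(ii)** We improve the robustness term in [1, Theorem 3] by a factor of up to $H$, and give population bounds for all three divergences at every radius (Theorem 2). **(iii)** We identify the optimal exponent of $N$ for general uncertainty sets (Theorem 4). For the TV sets of [1], this determines how large the nonzero transition probabilities must be for a rate of $N^{-1/2}$.

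## II. Robust Imitation Learning

### A. Problem Formulation

Consider a finite Markov decision process $\{\mathcal S,\mathcal A,P^o,\gamma,r,\mu\}$ with $S=|\mathcal S|$, $|\mathcal A|\ge2$, rewards in $[0,1]$ and $\gamma\in[1/2,1)$. As in [1], the uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P_{s,a}$, where
$$\mathcal P_{s,a}=\{P\in\Delta(\mathcal S):P\ll P^o_{s,a},\ D(P,P^o_{s,a})\le\rho\}.\tag{1}$$
The divergence $D(P,P^o)$ is $\frac12\|P-P^o\|_1$ (TV), $\sum P\log(P/P^o)$ (KL), or $\sum P^2/P^o-1$ ($\chi^2$). Put
$$H=1/(1-\gamma),\qquad u=\gamma H\rho .$$
The parameter $u$ is called $\rho_{\rm r}$ in [1], where it is at most $1$. We allow every $u\ge0$.

Distributions are row vectors, so $PY$ is the mean of $Y$ under $P$. The robust values of a stationary policy $\pi$ satisfy
$$Q^{\rm rob}_\pi(s,a)=r(s,a)+\gamma\min_{P\in\mathcal P_{s,a}}PV^{\rm rob}_\pi,\qquad V^{\rm rob}_\pi(s)=\sum_a\pi(a|s)Q^{\rm rob}_\pi(s,a),$$
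and $V^{\rm rob}_\pi$ is the pointwise minimum of the values of $\pi$ over $\mathcal P$ [10], [11].

Let $\pi_e$ be the expert and $P^o_e$ its nominal state transition matrix. Its occupancy is $d=(1-\gamma)\mu(I-\gamma P^o_e)^{-1}$. The learner receives $N$ i.i.d. pairs with $s\sim d$ and $a\sim\pi_e(\cdot|s)$. It knows neither $r$ nor $P^o$, and returns a stationary policy $\hat\pi$. Define
$$\mathrm{Gap}(\pi)=\mu V^{\rm rob}_{\pi_e}-\mu V^{\rm rob}_\pi,\qquad \mathfrak R_N=\inf_{\text{learners}}\ \sup_{P^o,r,\mu,\pi_e}\mathbb E\,\mathrm{Gap}(\hat\pi).$$

Call the expert *indifferent* if $Q^{\rm rob}_{\pi_e}(s,a)=V^{\rm rob}_{\pi_e}(s)$ whenever $\pi_e(a|s)>0$. Deterministic experts are indifferent, as are experts that are robust optimal from every state. We assume this property only where stated.

Our rates are expressed through $\Phi(x)=\min\{1,\bar\Phi(x)\}$ for $x>0$, where
$$\bar\Phi(x)=\begin{cases}x+u,&\text{TV},\\ x+u/\log(e+u/x),&\text{KL},\\ x+\sqrt{ux},&\chi^2,\ u\le1,\\ x^{\theta},&\chi^2,\ u>1,\end{cases}\qquad \theta=\frac{\log(1/\gamma)}{\log((1+\rho)/\gamma)}.\tag{2}$$

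### B. Limits of Robust Imitation Learning

We first state what no learner can avoid. All proofs are in Section III.

**Theorem 1** (Minimax lower bound). *Let $S\ge6$. For $\chi^2$ with $u>1$, assume also that $S\ge7\log^2(4N)$. For every learner there is an instance, with a deterministic expert that is robust optimal from every state, on which*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\tfrac1{32}H\,\Phi(HS/N).$$

*Remark 1.* For TV with $u\le1$, the lower bound is at least $uH/32$ for every $N$. The finite-sample bound in [1, Theorem 4] is $2H^2$ times the sum of an "optimization error" and a term of order $\widetilde O(N^{-1/2})$. On our instances the minima of the empirical and population DR-BC objectives are both zero, so that error cannot be either minimum. Read as the population loss of the returned policy, it does not vanish uniformly as $N$ grows.

### C. Behavioral Cloning Under Model Mismatch

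Let $\ell(s)=D_{\rm TV}(\pi(\cdot|s),\pi_e(\cdot|s))$ and $h^2(s)=\sum_a(\sqrt{\pi(a|s)}-\sqrt{\pi_e(a|s)})^2$. Write $L_{\rm TV}=\mathbb E_d\ell$, $L_{\rm Hel}=\mathbb E_dh^2$ and $\ell_{\max}=\max_{d(s)>0}\ell(s)$.

**Theorem 2** (Population sub-optimality bound). *For every policy $\pi$ and every $x>0$:*

*(a) If $HL_{\rm TV}\le x$, then $\mathrm{Gap}(\pi)\le17H\Phi(x)$.*

*(b) The same conclusion holds if the expert is indifferent and $2HL_{\rm Hel}\le x$.*

*(c) For TV uncertainty, $\mathrm{Gap}(\pi)\le H^2L_{\rm TV}+uH\min\{1,H\ell_{\max}\}$.*

*Remark 2.* The DR-BC loss, in the form computed in [1, Proposition 2], is the largest mean of $\ell$ over a TV ball of radius $u\le1$ around $d$. It is at least $\max\{L_{\rm TV},u\ell_{\max}\}$. Thus (c) implies the bound $2H^2L_{\rm drbc}$ of [1, Theorem 3] for this loss. When $\ell_{\max}=1$, it replaces a term of order $uH^2$ by $uH$.

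Part (b) covers function approximation. Let $\hat\pi$ maximize the likelihood over a finite class $\Pi\ni\pi_e$. By Markov's inequality for the square root of the likelihood ratio, a fixed $\pi$ is at least as likely as $\pi_e$ with probability at most $(1-L_{\rm Hel}/2)^N$. For indifferent experts, a union bound gives
$$\mathrm{Gap}(\hat\pi)\le17H\,\Phi\big(4H\log(|\Pi|/\delta)/N\big)\quad\text{with probability at least }1-\delta .$$

For arbitrary experts we analyze the following algorithm.

> **Algorithm 1** Behavioral Cloning
>
> 1. **Input:** the expert dataset.
> 2. For each $s$, list the actions $a_{s,1},\dots,a_{s,n_s}$ recorded at $s$.
> 3. **Output:** $\hat\pi_{\rm bc}(\cdot|s)$, the empirical distribution of this list, or the uniform distribution if $n_s=0$.

The next theorem is our main result.

**Theorem 3** (Finite-sample sub-optimality bound). *For every expert, each of the three divergences, and every $\rho\ge0$,*
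$$\mathbb E\,\mathrm{Gap}(\hat\pi_{\rm bc})\le17H\,\Phi(HS/N).$$
*This remains true if the balls in (1) are replaced by nonempty compact subsets. For the full balls, under the conditions of Theorem 1,*
$$\tfrac1{32}H\,\Phi(HS/N)\le\mathfrak R_N\le17H\,\Phi(HS/N).$$

*Remark 3.* Theorem 3 does not follow from Theorem 2, because $L_{\rm TV}$ can be of order $\min\{1,\sqrt{S|\mathcal A|/N}\}$. BC can therefore match the expert's robust value long before it has estimated the expert's policy. Unbiasedness of $\hat\pi_{\rm bc}$ at observed states does not suffice either, since states are revisited and the worst-case model depends on the data. The $\chi^2$ rate changes exactly at $u=1$, beyond which its exponent falls below $1/2$.

We finally allow other uncertainty sets. An *uncertainty rule* specifies which finitely supported distributions may be nominal rows, always allowing point masses. It assigns to each such row $P^o$ a compact set $\mathcal U(P^o)\ni P^o$ of distributions $P\ll P^o$. We require invariance under relabeling of states, and that some $\mathcal U(P^o)$ is not a singleton. Define
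$$M(\alpha)=\sup_{P^o,\ P\in\mathcal U(P^o)}\mathbb E_{P^o}[(P/P^o)^\alpha],\qquad \alpha^*=\max\{\alpha\ge1:\gamma M(\alpha)\le1\},\qquad\theta^*=1-1/\alpha^*.$$
The maximum exists because $M$ is nondecreasing, lower semicontinuous and unbounded, with $M(1)=1$.

**Theorem 4** (General uncertainty sets). *Under any uncertainty rule,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi_{\rm bc})\le5H(HS/N)^{\min\{\theta^*,1/2\}}.$$
*For indifferent experts the bound $H(4HS/N)^{\theta^*}$ also holds.*

*Both exponents are optimal. Fix $\gamma$ and the rule, and let $N\to\infty$ with $S/\log N\to\infty$ and $S=N^{o(1)}$. Then $\mathfrak R_N=N^{-\min\{\theta^*,1/2\}+o(1)}$, and the minimax gap over indifferent experts is $N^{-\theta^*+o(1)}$.*

*Remark 4.* Consider the TV sets of [1] when all nonzero nominal transition probabilities are at least $p_0$. For $p_0,\rho\in(0,1/3]$ and $p_1=\max\{p_0,\rho\}$, we show in Section III-E that
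$$M(\alpha)=1-p_0-p_1+p_0(1+\rho/p_0)^\alpha+p_1(1-\rho/p_1)^\alpha.\tag{3}$$
Hence the exponent $1/2$ is attainable if and only if $u\rho(1/p_0+1/p_1)\le1$. These sets lie in $\chi^2$ balls of radius $2\rho^2/p_0$. If $2u\rho\le p_0$, Theorem 3 therefore gives, for every expert,
$$\mathbb E\,\mathrm{Gap}(\hat\pi_{\rm bc})\le17H^2\Big(\frac SN+\rho\sqrt{\frac{2S}{p_0N}}\Big).$$

## III. Analysis Details

### A. Useful Technical Results

Write $v_\pi=V^{\rm rob}_\pi/H$ and $q_\pi=Q^{\rm rob}_\pi/H$, which take values in $[0,1]$. For the policy $\pi$ under study, set
$$g(s)=v_{\pi_e}(s)-v_\pi(s),\qquad g(s,a)=q_{\pi_e}(s,a)-q_\pi(s,a).$$
If $\hat P_{s,a}$ minimizes $Pv_\pi$ over $\mathcal P_{s,a}$, then
$$g(s,a)\le\gamma\hat P_{s,a}g.\tag{4}$$

A *certificate* is a pair $(F,c)$ with $c\ge0$ and $F:[-1,1]\to\mathbb R$ convex, nondecreasing and differentiable, such that $F(0)=0$ and
$$F(\gamma PY)\le\gamma P^o_{s,a}F(Y)+(1-\gamma)c$$
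for all $(s,a)$, all $P\in\mathcal P_{s,a}$ and all $Y:\mathcal S\to[-1,1]$. By (4), a certificate yields a recursion under the nominal model:
$$F(g(s,a))\le\gamma P^o_{s,a}F(g)+(1-\gamma)c.\tag{5}$$
Put $\|F\|=F'(1)+\mathrm{Lip}(F')$, and note that $0\le F(1)\le F'(1)\le\|F\|$. Certificates remain valid when the uncertainty sets shrink.

The first lemma is the standard Rényi change of measure, as used in [17]. Balancing it against the discount is analogous to Lundberg's inequality [18].

**Lemma 5.** *If $\alpha>1$, $\gamma M(\alpha)\le1$ and $p=\alpha/(\alpha-1)$, then $F(y)=y_+^p$ and $c=0$ form a certificate. If $p\ge2$, then $(6\|F\|)^{1/p}\le5$.*

*Proof.* Hölder's inequality gives $(\gamma PY)_+^p\le\gamma(\gamma M(\alpha))^{p-1}P^oY_+^p$. For $p\ge2$ we have $\|F\|=p^2$, and $(6p^2)^{1/p}$ decreases from $\sqrt{24}$. ∎

**Lemma 6.** *For each divergence in (2) and each $x>0$, there is a certificate with $\|F\|<\infty$ such that, for $y\in[-1,1]$,*
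$$F(y)\le c+6\|F\|x\quad\Longrightarrow\quad y\le17\Phi(x).$$

*Proof.* Since $y\le1$, it suffices to show $y\le17\bar\Phi(x)$.

*TV, or $\rho=0$.* We have $PY\le P^oY+2\rho$. Take $F(y)=y$ and $c=2u$, which gives $y\le2u+6x$.

*KL.* For $\lambda>0$, the Donsker–Varadhan inequality gives $\lambda PY\le\rho+\log P^oe^{\lambda Y}$. By the weighted arithmetic-geometric mean inequality,
$$e^{\lambda\gamma PY}\le(P^oe^{\lambda Y})^\gamma(e^u)^{1-\gamma}\le\gamma P^oe^{\lambda Y}+(1-\gamma)e^u.$$
So $F(y)=e^{\lambda y}-1$ and $c=e^u-1$ form a certificate, with $\|F\|=\lambda(1+\lambda)e^\lambda\le\lambda e^{2\lambda}$. The hypothesis gives $e^{\lambda y}\le e^u(1+6\lambda e^{2\lambda}x)$, and hence $y\le u/\lambda+6e^{2\lambda}x$. Take $\lambda=\Lambda/4$ with $\Lambda=\log(e+u/x)$. Since $e^{\Lambda/2}\le e^\Lambda/\Lambda$, we obtain $y\le10u/\Lambda+6ex$.

*$\chi^2$ with $0<u\le1/2$.* Fix $b>0$ and let $m^2=P^o(Y+b)_+^2$. Apply Cauchy–Schwarz twice, the second time with weights $\gamma(1+\rho)$ and $(1-\gamma)(1-u)$, which sum to one:
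$$(\gamma PY+b)_+^2\le\big(\gamma\sqrt{1+\rho}\,m+(1-\gamma)b\big)^2\le\gamma m^2+\frac{(1-\gamma)b^2}{1-u}.$$
So $F(y)=(y+b)_+^2-b^2$ and $c=2ub^2$ form a certificate. Here $\|F\|=4+2b$ and $F(y)\ge2by$, so $y\le ub+12x/b+6x$. The choice $b=\sqrt{12x/u}$ gives $y\le7\sqrt{ux}+6x$.

*$\chi^2$ with $u>1/2$.* Jensen's inequality under $P$ gives $M(\alpha)\le(1+\rho)^{\alpha-1}$ for $\alpha\in(1,2]$. If $u\le1$, Lemma 5 with $\alpha=2$ gives $y\le5\sqrt x\le8\sqrt{ux}$. If $u>1$, take $\alpha=1+\log(1/\gamma)/\log(1+\rho)<2$. Then $p=1/\theta$ and $y\le5x^\theta$. ∎

### B. Proof of Theorem 1

We use the unseen-state construction of [3], preceded by a chain on which the perturbation acts.

There are two absorbing states: a good one with reward $1$ and a bad one with reward $0$. There are $m$ *test states*. At test state $j$, a hidden action $\sigma_j\in\{1,2\}$ earns $1$ and leads to the good state. Every other action earns $0$ and leads to the bad state.

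The process starts in an *approach chain*, where rewards are $1$, actions have no effect, and no transition leads to the bad state. Transitions into the test states are split uniformly among them. Unused states are unreachable and absorbing. The expert plays $\sigma_j$ at $j$ and action $1$ elsewhere. By absolute continuity it has robust value $H$ from the start, and it is robust optimal from every state.

Let $\tau$ be the hitting time of the test states. Put $x_0=\mathbb E_{P^o}\gamma^\tau$ and $y_0=\mathbb E_P\gamma^\tau$, where $P\in\mathcal P$ perturbs the approach chain identically for all actions and preserves the uniform split.

**Lemma 7.** *If $Nx_0\le Hm/2$, then every learner has $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge Hy_0/4$ for some $\sigma$.*

*Proof.* Evaluating $\hat\pi$ under $P$ gives
$$\mathrm{Gap}(\hat\pi)\ge \frac{Hy_0}{m}\sum_j\big(1-\hat\pi(\sigma_j|j)\big).$$
Draw $\sigma$ uniformly. The occupancy $d$ does not depend on $\sigma$, and $d(j)=x_0/(Hm)$. So $j$ is absent from the data with probability at least $1/2$. On that event $\sigma_j$ is independent of the data, and $\hat\pi(\sigma_j|j)$ has conditional mean at most $1/2$. ∎

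*Proof of Theorem 1.* Let $x=\min\{1,HS/N\}$, so that $\Phi(x)=\Phi(HS/N)$. By Lemma 7, it suffices to arrange $m\ge S/2$, $x_0\le x/4$ and $y_0\ge\Phi(x)/8$.

*TV, KL, and $\chi^2$ with $u\le1$.* Use one approach state and $m=S-3$. The approach state enters the test states with probability $\zeta$ and otherwise stays put. The perturbation raises $\zeta$ to $\zeta+\beta$, where
$$\zeta=\frac{x}{4\gamma H},\qquad\beta=\frac t{\gamma H},\qquad t=\tfrac14\min\{1,\bar\Phi(x)-x\}.$$
Since $\gamma H\ge1$, we have $\zeta+\beta\le1/2$. The perturbation lies within radius $\rho=u/(\gamma H)$ in each case:

- The TV distance is $\beta\le\rho$.
- The KL divergence is at most its symmetrization, which is $\beta\log\big(1+\frac{\beta}{\zeta(1-\zeta-\beta)}\big)\le\beta\log(1+2u/x)\le\rho$.
- The $\chi^2$ divergence is $\frac{\beta^2}{\zeta(1-\zeta)}\le\frac{8t^2}{\gamma Hx}\le\rho$.

Summing geometric series gives
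$$x_0=\frac{x/4}{1+x/4}\le\frac x4,\qquad y_0=\frac{x/4+t}{1+x/4+t}\ge\frac{\Phi(x)}8.$$

*$\chi^2$ with $u>1$.* Put $\beta_0=1/\gamma-1$ and $\beta_1=(1+\rho)/\gamma-1$. Then $\theta\le1/2$, and concavity of the logarithm gives $\beta_0/\beta_1\le\theta$. Set
$$\Lambda=\log(4/x),\qquad\zeta=\min\{1,\beta_1\Lambda\},\qquad k=\lceil\Lambda/\log(1+\beta_1/\zeta)\rceil.$$
Use a path of $k$ approach states leading to the test states. Each advances with probability $\zeta/(1+\rho)$, stays with probability $(1-\zeta)/(1+\rho)$, and otherwise moves to the good state. The perturbation conditions each row on avoiding the good state, which has $\chi^2$ divergence exactly $\rho$. Thus
$$x_0=(1+\beta_1/\zeta)^{-k}\le x/4,\qquad y_0=(1+\beta_0/\zeta)^{-k}.$$

Since $\beta_1/\zeta\ge1/\Lambda$, we have $k\le\Lambda^2+\Lambda+1$. Also $\log4\le\Lambda\le\log(4N)$, so $2k+4\le7\Lambda^2\le S$. We may therefore take $m=S-k-2\ge S/2$.

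If $\zeta=1$, then $y_0=\gamma^k\ge\gamma e^{-\theta\Lambda}$. Otherwise $\log(1/y_0)\le k\beta_0/(\beta_1\Lambda)\le\theta(\Lambda+2)$. In both cases $y_0\ge e^{-1}(x/4)^\theta\ge x^\theta/8$. ∎

### C. Proof of Theorem 2

*Proof of (a).* Take $(F,c)$ from Lemma 6. Let $\nu(s,a)=\min\{\pi(a|s),\pi_e(a|s)\}$, so that $\sum_a\nu(s,a)=1-\ell(s)$. Since normalized values lie in $[0,1]$,
$$g(s)\le\ell(s)+\sum_a\nu(s,a)g(s,a).\tag{6}$$
Monotonicity, convexity and (5) give
$$F(g(s))\le(1-\gamma)c+F(1)\ell(s)+\gamma\sum_a\nu(s,a)P^o_{s,a}F(g).$$
The kernel on the right is entrywise at most $\gamma P^o_e$, and the first two terms are nonnegative. Iterating and using Jensen's inequality,
$$F(\mu g)\le\mu F(g)\le c+F(1)HL_{\rm TV}.$$
Lemma 6 now applies to $\mu g=\mathrm{Gap}(\pi)/H$. ∎

*Proof of (b).* Run $\pi$ under $P^o$, and let $\tau$ be the first time it takes an action outside the expert's support. Let $\psi(s)$ and $\psi(s,a)$ be the means of $\gamma^\tau$ from a given state and a given state-action pair.

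We have $g(s)=\sum_a\pi(a|s)(v_{\pi_e}(s)-q_\pi(s,a))$. By indifference, the bracket equals $g(s,a)$ on the expert's support. Elsewhere it is at most $1$. Applying convexity and (5), then iterating, gives $F(g)\le c+F(1)\psi$.

It remains to show $\mu\psi\le12HL_{\rm Hel}$. This is a form of the known approximate subadditivity of squared Hellinger distance [19], and we give a direct proof. Fix $s$. Let $m$ and $\sigma^2$ be the mean and variance of $\psi(s,\cdot)$ under $\pi_e(\cdot|s)$. The identity
$$\pi-\pi_e=2\sqrt{\pi_e}(\sqrt\pi-\sqrt{\pi_e})+(\sqrt\pi-\sqrt{\pi_e})^2$$
and Cauchy–Schwarz give $\psi(s)-m\le2\sigma h(s)+h^2(s)$. The function $J(t)=t+t^2$ is convex, increasing and $3$-Lipschitz on $[0,1]$. Using $6\sigma h\le\sigma^2+9h^2$,
$$J(\psi(s))\le J(m)+\sigma^2+12h^2(s)=\mathbb E_{a\sim\pi_e}J(\psi(s,a))+12h^2(s).$$
On the expert's support, $\psi(s,a)=\gamma P^o_{s,a}\psi$. Hence $J(\psi)\le\gamma P^o_eJ(\psi)+12h^2$, and $\mu\psi\le\mu J(\psi)\le12HL_{\rm Hel}\le6x$. Apply Jensen's inequality and Lemma 6. ∎

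*Proof of (c).* By absolute continuity, the support of $d$ is closed under expert actions in every model of $\mathcal P$. Let $\lambda$ be the maximum of $g_+$ on this support. Equations (4) and (6) give $\lambda\le\ell_{\max}+\gamma\lambda$, so $\lambda\le\min\{1,H\ell_{\max}\}$. On the same set they give $g_+\le\ell+\gamma P^o_eg_++\gamma\rho\lambda$. Iterating yields $\mu g\le HL_{\rm TV}+u\lambda$. ∎

### D. Proof of Theorem 3

We need three lemmas, valid for any compact rectangular uncertainty set. Leave-one-out stability is a classical tool [20], and treating the value at one state as a scalar parameter is related to the absorbing construction of [21].

The first lemma says that the samples at a state have bounded total influence on its robust value, however often the state is revisited.

**Lemma 8** (Robust stability). *Fix a state $s$, a policy at all other states, and actions $a_1,\dots,a_n$ with $n\ge2$. Let $y$ be the normalized robust value at $s$ when the policy at $s$ is the empirical distribution of these actions. Let $y_i$ be that value with $a_i$ deleted. Then $\sum_i|y-y_i|\le3$.*

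*Proof.* Start from $(s,a_i)$ under $P\in\mathcal P$, and let $\tau\ge1$ be the first return time to $s$. Define
$$R_i^P=(1-\gamma)\,\mathbb E\sum_{t<\tau}\gamma^tr(s_t,a_t),\qquad w_i^P=1-\mathbb E\gamma^\tau,\qquad\phi_i(z)=\min_{P\in\mathcal P}(R_i^P-w_i^Pz).$$
These quantities do not depend on the policy at $s$. They satisfy $0\le R_i^P\le w_i^P$ and $w_i^P\ge1-\gamma$.

Let $\pi$ agree with the fixed policy away from $s$. Unrolling its robust Bellman equation up to $\tau$ gives $q_\pi(s,a_i)\le R_i^P+(1-w_i^P)v_\pi(s)$ for every $P$, with equality for its worst-case model. Thus $q_\pi(s,a_i)-v_\pi(s)=\phi_i(v_\pi(s))$, and so
$$\sum_j\phi_j(y)=0,\qquad\sum_{j\ne i}\phi_j(y_i)=0.\tag{7}$$

For $0\le z<z'\le1$, choose $P$ attaining $\phi_j(z)$. Then
$$\phi_j(z)-\phi_j(z')\ge w_j^P(z'-z)\ge|\phi_j(z)|(z'-z).$$
In particular, $\phi_j$ is strictly decreasing. The triangle inequality also gives $|\phi_j(z')|(z'-z)\le2(\phi_j(z)-\phi_j(z'))$. For fixed $i$, the differences $\phi_j(y)-\phi_j(y_i)$ have a common sign, so (7) implies
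$$|\phi_i(y)|=\sum_{j\ne i}|\phi_j(y)-\phi_j(y_i)|\ge\tfrac12|y-y_i|\sum_{j\ne i}|\phi_j(y)|.$$
Put $B=\sum_j|\phi_j(y)|$. Since $|y-y_i|\le1$, we get $B|y-y_i|\le3|\phi_i(y)|$. If $B>0$, sum over $i$. If $B=0$, then (7) and strict monotonicity give $y_i=y$ for every $i$. ∎

Let $\mathbb E_n$ denote expectation given the counts $(n_s)$. Given the counts, the actions $a_{s,i}\sim\pi_e(\cdot|s)$ are independent. For the analysis only, we append to each action list two entries that terminate the process. This leads to
$$T(s,\cdot)=\frac{\gamma}{n_s+2}\sum_{i=1}^{n_s}P^o_{s,a_{s,i}},\qquad G=\mu(I-T)^{-1},\qquad f_s=\frac{G(s)}{n_s+2}.$$
The vector $G$ is nonnegative and has total mass at most $H$.

Call $\xi:\mathcal S\times\mathcal A\to[-1,1]$ *centered* if it is nonrandom given the counts and $\sum_a\pi_e(a|s)\xi(s,a)=0$ for every $s$.

**Lemma 9** (Decoupling). *Let $\xi$ be centered and fix $s$. Let $X,X_1,\dots,X_{n_s}$ be functions of the data such that $X_i$ does not depend on $a_{s,i}$, $|X_i|\le B_1$, and $\sum_i|X-X_i|\le B_2$. Then*
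$$\mathbb E_n\Big[f_sX\sum_i\xi(s,a_{s,i})\Big]\le(B_1+B_2)\,\mathbb E_nf_s.$$

*Proof.* Let $\omega(s')$ be the probability that the substochastic chain $T$ visits $s$ from $s'$, with $\omega(s)=1$. This function does not depend on the actions recorded at $s$. Put $w_i=1-\gamma P^o_{s,a_{s,i}}\omega\in[0,1]$ and $W=\sum_iw_i$. The probability of returning to $s$ is $(n_s-W)/(n_s+2)$, so
$$f_s=\frac{\mu\omega}{2+W}.$$
The variable $f_{s,i}=\mu\omega/(2+W-w_i)$ does not depend on $a_{s,i}$. Hence $\mathbb E_n[f_{s,i}X_i\xi(s,a_{s,i})]=0$. Moreover $0\le f_{s,i}-f_s\le f_sw_i/(1+W)$, so
$$\sum_i|f_sX-f_{s,i}X_i|\le f_sB_2+B_1\sum_i(f_{s,i}-f_s)\le(B_1+B_2)f_s.$$
Subtract the mean-zero terms and use $|\xi|\le1$. ∎

**Lemma 10.** $\mathbb E\sum_sf_s\le2HS/N$.

*Proof.* Let $\kappa(s)=2/(n_s+2)$ and $\bar T=\mathbb E_nT=\gamma\,\mathrm{diag}(1-\kappa)P^o_e$. Put $\psi=(I-\bar T)^{-1}\kappa$. Since $\kappa+\bar T\mathbf 1\le\mathbf 1$, we have $0\le\psi\le1$. Therefore $\xi(s,a)=\gamma P^o_{s,a}\psi-\gamma(P^o_e\psi)(s)$ is centered. Using $G(I-T)=\mu$,
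$$2\sum_sf_s=G\kappa=\mu\psi+G(T-\bar T)\psi=\mu\psi+\sum_sf_s\sum_i\xi(s,a_{s,i}).$$
By Lemma 9 with $X=X_i=1$, the last sum has conditional mean at most $\mathbb E_n\sum_sf_s$. Absorb it on the left and use $\bar T\le\gamma P^o_e$:
$$\mathbb E_n\sum_sf_s\le\mu\psi\le H\sum_sd(s)\kappa(s).$$
Finally, $n_s$ is binomial, so $d(s)\,\mathbb E[1/(n_s+1)]\le1/(N+1)$. ∎

*Proof of Theorem 3.* Take $\pi=\hat\pi_{\rm bc}$ and any certificate $(F,c)$. The function $\xi(s,a)=v_{\pi_e}(s)-q_{\pi_e}(s,a)$ is centered. By the definition of BC,
$$\sum_i\big(g(s)-g(s,a_{s,i})\big)=\sum_i\xi(s,a_{s,i}).$$
The tangent inequality for $F$ at $g(s)$ therefore gives
$$n_sF(g(s))\le\sum_iF(g(s,a_{s,i}))+F'(g(s))\sum_i\xi(s,a_{s,i}),$$
which also holds when $n_s=0$. Apply (5), add the inequality $2F(g(s))\le2F(1)$, and divide by $n_s+2$:
$$\big((I-T)F(g)\big)(s)\le(1-\gamma)c+\frac{2F(1)+F'(g(s))\sum_i\xi(s,a_{s,i})}{n_s+2}.$$
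Multiplying by $G$ gives
$$\mu F(g)\le c+\sum_sf_s\Big(2F(1)+F'(g(s))\sum_i\xi(s,a_{s,i})\Big).\tag{8}$$

Suppose $\|F\|<\infty$. At each state use Lemma 9 with $X=F'(g(s))$ and $X_i=F'(v_{\pi_e}(s)-y_i)$. Here $y_i$ is the leave-one-out value of Lemma 8 if $n_s\ge2$, and $y_1=0$ if $n_s=1$. In either case we may take $B_1=F'(1)$ and $B_2=3\,\mathrm{Lip}(F')$. Since $2F(1)+B_1+B_2\le3\|F\|$, Jensen's inequality, (8) and Lemma 10 yield
$$F\big(\mathbb E\,\mathrm{Gap}(\hat\pi_{\rm bc})/H\big)\le\mathbb E\,\mu F(g)\le c+6\|F\|\,HS/N.\tag{9}$$
Lemma 6 gives the upper bound, and Theorem 1 gives the lower bound. ∎

### E. Proof of Theorem 4

*Upper bounds.* These are trivial if $\theta^*=0$. Otherwise, combine (9) with Lemma 5 at $\alpha=\min\{\alpha^*,2\}$. For an indifferent expert, every $\xi(s,a_{s,i})$ in (8) vanishes. Taking $\alpha=\alpha^*$ and using Lemma 10 then gives $\mathbb E\,\mu g_+^{1/\theta^*}\le4HS/N$. Jensen's inequality gives the second bound.

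*Lower bound with exponent $\theta^*$.* Fix $\alpha>\alpha^*$. Choose an allowed row $P^o$, with $k$ atoms, and $P\in\mathcal U(P^o)$ such that $Z=\gamma\,\mathbb E_{P^o}[(P/P^o)^\alpha]>1$. Fix $n$ with $\gamma Z^n\ge(n+1)^k$.

Words of length $n$ fall into at most $(n+1)^k$ classes according to their letter counts. The likelihood ratio is constant on each class. Hence, for some class $B$, the numbers $x_1=\gamma^{n+1}(P^o)^{\otimes n}(B)$ and $y_1=\gamma^{n+1}P^{\otimes n}(B)$ satisfy
$$y_1^\alpha x_1^{1-\alpha}\ge\gamma Z^n/(n+1)^k\ge1.$$

Form an approach chain from $j$ consecutive $k$-ary trees of depth $n$, with nominal row $P^o$ and perturbed row $P$ at internal nodes. Leaves in $B$ move deterministically to the next root, or to a single test state after the last tree. Other leaves move to the good state. Take the least $j$ with $x_1^j\le1/(2N)$. This uses $O(\log N)$ states, and
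$$x_0=x_1^j\le\frac1{2N},\qquad y_0=y_1^j\ge\Big(\frac{x_1}{2N}\Big)^{1-1/\alpha}.$$
Lemma 7 gives an expected gap of $\Omega(N^{-(1-1/\alpha)})$ with a deterministic expert. Let $\alpha\downarrow\alpha^*$.

*Lower bound with exponent $1/2$.* Choose an allowed row $P^o$ and an atom $j$ such that $P(j)$ has a range of width $b>0$ over $\mathcal U(P^o)$. The initial state has reward $0$ and row $P^o$ for every action. Each of its successors leads to an absorbing state with reward $0$. At $j$ the expert plays action $1$ with probability $\eta$ and action $2$ otherwise. Elsewhere it plays action $1$.

Consider two reward functions on the successors. The first is $\mathbb 1\{a=1\}$ at $j$ and $\eta$ at the others. The second is one minus the first. They give the same data distribution. With $z=\eta-\hat\pi(1|j)$, their gaps are $\gamma\max_P(P(j)z)$ and $\gamma\max_P(-P(j)z)$, whose sum is $\gamma b|z|$.

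For $\eta=1/2+1/(4\sqrt N)$ and $\eta=1/2$, the data distributions have KL divergence at most $1/4$, and hence TV distance below $1/2$. By Le Cam's two-point inequality, $\mathbb E|z|\ge1/(16\sqrt N)$ for one of these values. Thus $\mathfrak R_N\ge\gamma b/(32\sqrt N)$. ∎

*Proof of (3).* The ratio $L=P/P^o$ lies in $[1-\rho/p_1,\,1+\rho/p_0]$, and $\mathbb E_{P^o}(L-1)_+=\mathbb E_{P^o}(1-L)_+\le\rho$. The function $\varphi(t)=t^\alpha-1-\alpha(t-1)$ is convex and nonnegative, with $\varphi(1)=0$. Bounding it by its chord on each side of $1$ gives
$$\mathbb E_{P^o}\varphi(L)\le p_0\,\varphi(1+\rho/p_0)+p_1\,\varphi(1-\rho/p_1).$$
Equality holds for the row $(p_0,p_1,1-p_0-p_1)$ when mass $\rho$ moves from the second atom to the first. ∎

## IV. Conclusion

We determined the minimax sub-optimality of robust imitation learning for TV, KL and chi-square uncertainty. Behavioral cloning attains it simultaneously for all radii and for arbitrary stochastic experts. In the tabular worst case, a robust training objective can therefore gain only a constant factor. Such objectives may still help on particular instances or with restricted policy classes, as in the experiments of [1].

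Our bound for arbitrary experts holds in expectation, while the high-probability bound in Remark 2 requires an indifferent expert. The chi-square lower bound for $u>1$ uses order $\log^2N$ states, and Theorem 4 is sharp only in its exponent. Removing these restrictions, and treating correlated trajectory data, are left open.
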